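\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Low}{\mathbb{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TN}{\textup{(T-NSDP$_r$)}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof and a correction of the strict local optimality theorem
for triangular low-rank factorization of semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yamakawa, Ikegami, Fukuda and Yamashita (2021) reformulated a semidefinite
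program in terms of a triangular low-rank factor. Their main theorem asserts
that, when the program has a unique solution of a certain block form, each of
two hypotheses makes a factor a strict local optimum. We prove the assertion
under the second hypothesis, a dual certificate, in two paragraphs and without
auxiliary results: the solution has only finitely many triangular factors.
Under the first hypothesis, local optimality with sufficiently many columns,
the assertion is false, already for $2\times2$ matrices. We show that such a
local optimum is strict if and only if it is global. Hence the short proof
covers every instance in which the conclusion of the original theorem is true.
\end{abstract}

\section{Introduction}
The subject of this paper is the semidefinite optimization problem
\[
(\mathrm{SDP})\qquad
\begin{array}{ll}
\displaystyle\mathop{\rm Minimize}_{X\in\Sym^n} & \langle C,X\rangle\\
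\mbox{subject to} & \A(X)=b,\quad X\succeq O.
\end{array}
\]
Here $\Sym^n$ is the space of real symmetric matrices of order $n$,
$\langle P,Q\rangle:=\tr(P^\top Q)$, and
$\A(X):=[\langle A_1,X\rangle\cdots\langle A_m,X\rangle]^\top$, with data
$C,A_1,\dots,A_m\in\Sym^n$ and $b\in\R^m$.

Burer and Monteiro \cite{BM03} removed the semidefinite constraint by
substituting $X=RR^\top$ with $R\in\R^{n\times r}$. For $r$ of order
$\sqrt{2m}$, they proved that local optima of the resulting model are global,
except possibly on positive-dimensional faces of the feasible set on which the
objective is constant \cite{BM05}. Boumal, Voroninski and Bandeira \cite{BVB}
excluded the exception for almost all $C$ under a smoothness assumption, and
O'Carroll, Srinivas and Vijayaraghavan \cite{OSV} showed that it can occur.

Rotating the columns of $R$ leaves $RR^\top$ unchanged, which obstructs strict
local optimality. Yamakawa, Ikegami, Fukuda and Yamashita \cite{YIFY} therefore
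required the factor to be lower triangular. Their main result
\cite[Theorem~2]{YIFY} lists two sufficient conditions, (i) and (ii), for strict
local optimality in the triangular model. Its proof, the only one known to us,
uses the uniqueness of the Cholesky decomposition, a separation lemma based on
an eigenvalue estimate, and block computations in two cases. It also relies on
two propositions that are stated by analogy with \cite{BM03,BM05}.

We replace this argument by a count of the triangular factors of the solution.
This proves case (ii) in full. We do not prove case (i) as stated, because
\emph{it is false}. Instead, we give counterexamples and determine exactly when
its conclusion holds. All references to \cite{YIFY} concern the arXiv version
of March 2021.

Section~2 recalls the model and the statement in question. Section~3 contains
the short proof. Section~4 treats case (i), and Section~5 concludes.

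Our notation is as follows. We write $[W]_{ij}$ for the entries of a matrix
$W$, $\|W\|_{\rm F}$ for its Frobenius norm, and $e_i$ for the $i$-th unit
vector. The adjoint of $\A$ is $\A^*$, and $\F$ is the feasible set of (SDP).
A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. Finally,
\[
\Low^{n\times r}:=\{S\in\R^{n\times r}\colon [S]_{ij}=0\mbox{ for }i<j\},
\qquad
r_k:=\max\{r\in\N\colon r(r+1)/2\le k\}.
\]

\section{Preliminaries}

\subsection{Basic facts on factors and ranks}
Fix $r\ge1$. A \emph{triangular factor} of $X$ is a matrix
$S\in\Low^{n\times r}$ with $SS^\top=X$. Every $X\succeq O$ of rank at most $r$
has one: write $X=RR^\top$ with $R\in\R^{n\times r}$, take a QR factorization
$R^\top=QU$, and put $S:=U^\top$.

The classical rank bound below is needed only in Section~4. We include its
usual proof.

\begin{proposition}[Barvinok \cite{Ba95}, Pataki \cite{Pa98}]\label{prop:rank}
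If a problem of the form {\rm(SDP)} with $k$ equality constraints has an
optimal solution, then it has one of rank at most $r_k$.
\end{proposition}
\begin{proof}
Let $UU^\top$, with $U\in\R^{n\times p}$, be an optimal solution of least rank
$p$. If $p(p+1)/2>k$, there is a nonzero $\Delta\in\Sym^p$ such that
$U(I+t\Delta)U^\top$ satisfies the equality constraints for all $t$. This
matrix is feasible for small $|t|$, so by optimality its objective value does
not depend on $t$. Choosing $t$ with $I+t\Delta$ positive semidefinite and
singular contradicts the minimality of $p$.
\end{proof}

\subsection{The triangular model and the existing statement}
The model of \cite{YIFY} is
\[
\TN\qquad
\begin{array}{ll}
\displaystyle\mathop{\rm Minimize}_{S\in\Low^{n\times r}}
 & \langle C,SS^\top\rangle\\
\mbox{subject to} & \A(SS^\top)=b,
\end{array}
\]
with Lagrange function
$\mathcal{L}(S,w):=\langle C-\A^*(w),SS^\top\rangle+\langle b,w\rangle$.
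A feasible point is a \emph{strict local optimum} if all other feasible points
in some neighborhood of it have a larger objective value.

\begin{assumption}\label{ass}
Problem {\rm(SDP)} has exactly one optimal solution $X^*$, and
\[
X^*=\begin{bmatrix}X_1^*&O\\O&O\end{bmatrix}
\]
with $X_1^*\in\Sym^\ell$ nonsingular and $1\le\ell\le r$.
\end{assumption}

Under this assumption, the global optima of \TN{} are precisely the triangular
factors of $X^*$.

\begin{claim}[{\cite[Theorem~2]{YIFY}}]
Under Assumption~\ref{ass}, a feasible point $S^*$ of \TN{} is a strict local
optimum in each of the following cases:
\begin{itemize}
\item[\rm(i)] $S^*$ is a local optimum and $r\ge r_{m+1}$;
\item[\rm(ii)] $\nabla_S\mathcal{L}(S^*,w^*)=0$ and $C-\A^*(w^*)\succeq O$ for
some $w^*\in\R^m$.
\end{itemize}
\end{claim}

In \cite{YIFY}, feasibility in case (ii) is implicit, being part of the
definition of a stationary point. We have also restored the adjoint in
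$\A^*(w^*)$.

\section{A short proof of strict local optimality}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every triangular factor of $X^*$ is a strict local
optimum of \TN. Every feasible $S^*$ satisfying {\rm(ii)} is such a factor.
\end{theorem}
\begin{proof}
The $i$-th row of a triangular factor of $X^*$ has squared norm $[X^*]_{ii}$,
so it vanishes for $i>\ell$. Being triangular, the factor is thus zero outside
its leading $\ell\times\ell$ block. If $P$ and $Q$ are these blocks for two
factors, then $PP^\top=QQ^\top=X_1^*$ is nonsingular, so $D:=P^{-1}Q$ is lower
triangular and orthogonal. Then $D^\top=D^{-1}$ is lower triangular too, so $D$
is a sign matrix. Hence $X^*$ has finitely many triangular factors, and each has
a neighborhood containing no other. Since $X^*$ is the unique solution, all
remaining feasible points have a larger objective value. This proves the first
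assertion.

Now let (ii) hold, and put $Z:=C-\A^*(w^*)$ and $\bar X:=S^*(S^*)^\top\in\F$.
Then $2\langle Z,\bar X\rangle=\langle\nabla_S\mathcal{L}(S^*,w^*),S^*\rangle=0$.
Since $\A(X^*)=\A(\bar X)$,
\[
\langle C,X^*-\bar X\rangle=\langle Z,X^*-\bar X\rangle
=\langle Z,X^*\rangle\ge0,
\]
and uniqueness gives $\bar X=X^*$.
\end{proof}

\begin{remark}
The ingredients are standard. The matrix $P^{-1}Q$ comes from a textbook proof
of the uniqueness of the Cholesky decomposition, and the second paragraph is
weak duality, as in \cite[Proposition~3]{BM03} and \cite[Proposition~2.8]{BVB}.
The vanishing rows and the sign matrices also appear in \cite{YIFY}. The saving
comes from treating all factors at once: a finite set is discrete, so no
distance has to be estimated and no cases have to be distinguished.
\end{remark}

\section{Local optima of the triangular model}
We first refute case (i) of the Claim, and then give its correct form.

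\subsection{Two counterexamples}
In both examples, $C=I-e_1e_1^\top\succeq O$, and $X^*=e_1e_1^\top$ is the only
feasible matrix with objective value zero. Thus Assumption~\ref{ass} holds with
$\ell=1$. The KKT conditions, which are a standing assumption in \cite{YIFY},
hold with multiplier $0$ and dual slack $C$.

\begin{example}\label{ex:one}
Let $m=2$, so that $r_{m+1}=2$, and take any $n\ge r\ge2$. Consider
\[
\mbox{Minimize }\ \tr(X)-[X]_{11}\quad\mbox{subject to}\quad
\tr(X)=1,\quad [X]_{12}=0,\quad X\succeq O.
\]
Let $S(\theta)\in\Low^{n\times r}$ have second row
$(\cos\theta,\sin\theta,0,\dots,0)$ and all other rows zero. These matrices are
feasible. For a triangular $S$, the second constraint reads
$[S]_{11}[S]_{21}=0$. Every feasible $S$ near $S(0)$ has $[S]_{21}\ne0$, hence
$[S]_{11}=0$, and hence objective value $1-[S]_{11}^2=1$. Therefore $S(0)$ is a
local optimum and satisfies (i). It is not strict, as the curve $S(\theta)$
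shows.
\end{example}

Since $r=n$ is allowed here, adding columns does not repair case (i).

\begin{example}\label{ex:two}
Let $n=m=3$ and $r=r_4=2$. Consider
\[
\begin{array}{ll}
\mbox{Minimize} & [X]_{22}+[X]_{33}\\
\mbox{subject to} & [X]_{11}+[X]_{22}=1,\quad [X]_{12}=[X]_{23},\quad
[X]_{13}=[X]_{33},\quad X\succeq O,
\end{array}
\]
and the feasible factors
\[
S(\theta):=\begin{bmatrix}\cos\theta&0\\0&\sin\theta\\\cos\theta&0\end{bmatrix}.
\]
If $S$ is feasible, then $X=SS^\top$ is singular. Subtracting its third row
from its first gives
\[
0=\det X=([X]_{11}-[X]_{33})\,([X]_{22}[X]_{33}-[X]_{23}^2).
\]
The last factor equals $1/4$ at $S(\pi/4)$. Hence all nearby feasible points
have $[X]_{33}=[X]_{11}$ and objective value $1$. Again, $S(\pi/4)$ satisfies
(i) and is not strict.
\end{example}

\begin{remark}
The step that fails in \cite{YIFY} is Proposition~4 there, according to which
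(i) implies $S^*(S^*)^\top=X^*$. It fails for two reasons.
Example~\ref{ex:one} exploits the discontinuity of the Cholesky factor at
singular matrices, a phenomenon discussed in \cite{NXS}. Example~\ref{ex:two}
shows that a unique solution does not exclude the flat faces of \cite{BM05}.
It makes no use of triangularity, so it also refutes
\cite[Proposition~1]{YIFY}, while being consistent with \cite{BM05}. After a
change of basis, its last two equalities force a block diagonal form, as do the
constraints in \cite[Section~3]{BBJN}.
\end{remark}

\subsection{A necessary and sufficient condition}
We now show that these are the only two obstructions. Call
$S\in\Low^{n\times r}$ \emph{rigid} if every triangular factor of $SS^\top$
equals $SD$ for some sign matrix $D$.

\begin{lemma}\label{lem:rigid}
Let $S\in\Low^{n\times r}$ have rank $k$. Then $S$ is rigid if the leading
$k\times k$ block of $SS^\top$ is nonsingular, or if $S$ is isolated among the
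triangular factors of $SS^\top$.
\end{lemma}
\begin{proof}
Let $T$ be a triangular factor of $SS^\top$. In terms of columns,
$\sum_j s_js_j^\top=\sum_j t_jt_j^\top$. Let $p\ge0$ be maximal such that
$[S]_{11},\dots,[S]_{pp}$ are nonzero. Suppose that $j\le p$ and $t_i=\pm s_i$
for all $i<j$. After these terms are cancelled, the $j$-th column of the
identity reads $[S]_{jj}s_j=[T]_{jj}t_j$. Its $j$-th entry gives
$[T]_{jj}=\pm[S]_{jj}$, so $t_j=\pm s_j$. By induction this holds for all
$j\le p$, and
\[
\sum_{j>p}s_js_j^\top=\sum_{j>p}t_jt_j^\top.
\]
Thus $S$ is rigid if $s_j=0$ for all $j>p$, and also if $p=r-1$. The former
holds under the first hypothesis: then $p\ge k$, and the first $k$ rows of $S$,
which vanish beyond column $k$, span its row space.

In the remaining case, $p\le r-2$, $[S]_{p+1,p+1}=0$, and $s_j\ne0$ for some
$j>p$. Put $q:=p+2$ if $s_{p+1}\ne0$, and $q:=j$ otherwise. The columns
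$s_{p+1}$ and $s_q$ are not both zero, and both vanish above row $q$. Rotating
this pair by a small angle changes $S$ but preserves triangularity and
$SS^\top$. So the second hypothesis excludes this case.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $S$ be rigid, and let $Y_i\to SS^\top$ with $Y_i\succeq O$ and
$\rank(Y_i)\le r$. Then, along a subsequence, the $Y_i$ have triangular factors
converging to $S$.
\end{lemma}
\begin{proof}
Take any triangular factors $T_i$ of $Y_i$. Since
$\|T_i\|_{\rm F}^2=\tr(Y_i)$ is bounded, a subsequence converges to a
triangular factor of $SS^\top$, that is, to some $SD$. Along it, $T_iD\to S$.
\end{proof}

\begin{theorem}\label{thm:local}
Suppose that Assumption~\ref{ass} and {\rm(i)} hold. Put
$\bar X:=S^*(S^*)^\top$ and $k:=\rank(\bar X)$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $S^*$ is a strict local optimum of \TN;
\item[\rm(b)] $\bar X=X^*$;
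\item[\rm(c)] $\bar X$ is an extreme point of $\F$, and its leading $k\times k$
block is nonsingular.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (b) implies (a) by Theorem~\ref{thm:main}. It implies (c) by
Assumption~\ref{ass}, since the unique minimizer of a linear function is an
extreme point. For the converses, we pass through the property
\begin{equation}\label{eq:key}
S^*\mbox{ is rigid, and }\bar X\mbox{ is an extreme point of }\F.
\end{equation}

By Lemma~\ref{lem:rigid}, (c) implies \eqref{eq:key}. If (a) holds, then $S^*$
is isolated among the triangular factors of $\bar X$, and so it is rigid.
Suppose that $\bar X\pm E\in\F$ with $E\ne O$, and choose the sign of $E$ so
that $\langle C,E\rangle\le0$. The matrices $Y_i:=\bar X+E/i\in\F$ satisfy
$O\preceq Y_i\preceq2\bar X$, so their rank is at most $r$. Their factors from
Lemma~\ref{lem:lift} contradict (a). Hence (a) also implies \eqref{eq:key}.

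It remains to derive (b) from \eqref{eq:key}. Let $W$ be the orthogonal
projector onto $\ker\bar X$, so that $\langle W,\cdot\rangle$ is nonnegative on
$\F$ and vanishes at $\bar X$. If it vanishes at $X\in\F$, then the range of $X$
lies in that of $\bar X$. Thus $\bar X\pm s(X-\bar X)\in\F$ for small $s>0$, and
extremality gives $X=\bar X$. Consequently, for each $\varepsilon>0$, the
function $\langle W,\cdot\rangle$ has a positive lower bound on the compact set
$\{X\in\F\colon\|X-\bar X\|_{\rm F}=\varepsilon\}$. By convexity, the same bound
holds at all points of $\F$ farther from $\bar X$. Therefore the slices
\[
\F_t:=\{X\in\F\colon\langle W,X\rangle=t\langle W,X^*\rangle\},\qquad 0<t<1,
\]
are compact for small $t$ and shrink to $\bar X$ as $t\to0$.

Each slice is defined by $m+1$ equalities and contains $(1-t)\bar X+tX^*$. By
Proposition~\ref{prop:rank}, for small $t$ the objective has a minimizer $Y_t$
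on $\F_t$ with $\rank(Y_t)\le r_{m+1}\le r$. If $\bar X\ne X^*$, then
\[
\langle C,Y_t\rangle\le(1-t)\langle C,\bar X\rangle+t\langle C,X^*\rangle
<\langle C,\bar X\rangle.
\]
Since $Y_t\to\bar X$, Lemma~\ref{lem:lift} then contradicts the local
optimality of $S^*$.
\end{proof}

Neither half of (c) can be dropped. In Example~\ref{ex:one},
$\bar X=e_2e_2^\top$ is an extreme point. In Example~\ref{ex:two}, $k=2$ and the
leading block is $I/2$.

\begin{remark}
The last two paragraphs of the proof rederive the extreme point case of Burer
and Monteiro's theorem \cite[Theorem~3.4]{BM05}. That result and the threshold
$r_{m+1}$ are theirs; see also Zhou and Low \cite[Theorem~6]{ZL}. For fixed rank
and a nonsingular leading block, uniqueness and continuity of the normalized
triangular factor appear in \cite{NXS}. The transfer of local optima through a
parametrization is studied in general in \cite{LKB}. What we add is that
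strictness itself forces rigidity, so that the transfer applies to every strict
local optimum of the triangular model.
\end{remark}

\section{Conclusion}
Under the assumptions of \cite{YIFY}, the global optima of \TN{} are strict
because there are finitely many of them. Together with weak duality, this proves
case (ii) of \cite[Theorem~2]{YIFY}. Case (i) is false as stated, and its
conclusion holds exactly when the local optimum is global. Thus
Theorem~\ref{thm:main} covers every point for which the hypotheses and the
conclusion of the original statement both hold.

\end{document}
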